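# Attainable delay times for late change points under the standard assumptions of $U$-statistic monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-end sequential change point tests are often justified by a functional central limit theorem and a Hájek–Rényi inequality. In this setting, Kirch and Stoehr showed that their tests based on $U$-statistics detect a fixed change at a late time $k^*$ with a delay of order $k^*/\sqrt m$, up to a slowly growing factor, where $m$ is the length of the historic data set. We determine how far this can be improved by any procedure that keeps an asymptotic level $\alpha<1/2$ under the same assumptions.

Under the assumptions for the difference-of-means kernel, every such procedure has, for some finitely dependent pre-change series, a delay of at least a constant times the minimum of finitely many classical critical curves. Every such minimum is attained. In particular, linear growth of the delay in the time of the change cannot be avoided. The assumptions for the Wilcoxon kernel contain a moment bound and lead to a different answer. For a fixed change with bounded density ratio, a nondecreasing delay bound $L(m+k^*)$ can be guaranteed if and only if $\sum_n L(n)^{-2}<\infty$.

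## 1 Introduction

In the monitoring framework of Chu, Stinchcombe and White [5], new observations are compared with a stationary historic data set $X_1,\dots,X_m$. The probability of ever raising a false alarm is controlled as $m\to\infty$. Much of the general theory [10, 12, 13] rests on two high-level assumptions. A functional central limit theorem handles monitoring times of order $m$, and a Hájek–Rényi inequality handles the rest of the infinite horizon.

Delay times for early changes have been studied since [1]. Kirch and Stoehr [11] also treat late changes, which occur at monitoring time $k^*=\lfloor\lambda m^\beta\rfloor$ with $\beta\ge1$. They use the statistic

$$\Gamma(m,k)=\frac1m\sum_{i=1}^m\sum_{j=m+1}^{m+k}\big(h(X_i,X_j)-\theta\big).$$

The main examples are the **difference-of-means (DOM) kernel** $h(s,t)=s-t$ with $\theta=0$ and the **Wilcoxon kernel** $h(s,t)=1_{\{s<t\}}$ with $\theta=1/2$. As in [9], an alarm is raised when $|\Gamma(m,k)|$ crosses the critical curve $c_m\sqrt m(1+k/m)$. Up to a factor of at most two, this curve is $c_m\,g(m,k)$, where

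$$g(n,k)=\max\big(\sqrt n,\;k/\sqrt n\big).\tag{1.1}$$

By [11], a late change of magnitude $\Delta_m$ is detected with a delay of order $c_m\,g(m,k^*)/|\Delta_m|$, where $c_m\to\infty$ arbitrarily slowly. For a fixed change this is $c_m m^{\beta-1/2}$.

Much shorter delays are known under other assumptions. Kutta and Dörnemann [14] use Hölder-type weights, although their bound still carries a factor $k^*/m$ for $\beta>1$. Boniece, Horváth and Trapani [4] obtain arbitrarily small powers of $m+k^*$ under moment and approximability conditions. Logarithmic delays are obtained by Yu et al. [20] for independent subgaussian data, and by Bastian and Kutta [2] for time series with subgaussian partial sums and a Gaussian approximation. The lower bounds we know of, such as those in [17, 20], concern independent data and are logarithmic for detectable changes of fixed size.

This leaves open whether the long delay in [11] is due to the procedure or to the assumptions under which it keeps its level. We answer this question for both kernels by lower bounds over all stopping rules and by matching procedures. For a fixed mean change under the DOM assumptions, the attainable delays $m^{\delta(\beta)}$ are exactly those with

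$$\delta(\beta)\ge\tfrac12\big(\beta+\operatorname{dist}(\beta,Q)\big)\quad\text{for some finite set }Q\subset[1,\infty).$$

The rate of [11] corresponds to $Q=\{1\}$. It can be improved at every $\beta>1$, but its slope for large $\beta$ cannot.

Asking for the best test among all those valid under a weak convergence assumption is the approach of Müller [15]. Our counterexamples add sparse coboundaries to a martingale. This device is used in ergodic theory to separate limit theorems from each other; see Volný and Samek [18] and Durieu and Volný [6]. The new elements are a construction adapted to a given stopping rule and the reduction of the resulting constraint to piercing a family of intervals.

Section 2 contains the setting and the results under the DOM assumptions, and Section 3 those under the Wilcoxon assumptions. Conclusions follow in Section 4 and all proofs in Section 5.

## 2 Attainable delay times

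As in [11], the observations are

$$X_i=1_{\{i\le m+k^*\}}Y_i+1_{\{i>m+k^*\}}Z_{i,m},\qquad i\ge1,$$

with stationary series $\{Y_i\}$ and $\{Z_{i,m}\}$. We write $P_{k^*}$ for their law, and $k^*=\infty$ means that no change occurs. A *procedure* is any sequence of stopping times $\tau_m\in\mathbb N\cup\{\infty\}$ such that $\{\tau_m\le k\}$ is determined by $X_1,\dots,X_{m+k}$. A series is *finitely dependent* if its past and future are independent beyond some finite lag.

### 2.1 Level and delay

For both kernels, Hoeffding's decomposition reads $h(s,t)=\theta-h_2(s)+h_2(t)+r(s,t)$. For the DOM kernel and integrable $Y_1$ we have $h_2(t)=\operatorname EY_1-t$ and $r=0$. For the Wilcoxon kernel and $Y_1$ with continuous distribution function $F$ we have

$$h_2(t)=F(t)-\tfrac12,\qquad r(s,t)=1_{\{s<t\}}+F(s)-F(t)-\tfrac12.\tag{2.1}$$

**Assumption 1.** The series $\{Y_i\}$ is stationary and ergodic, and the following hold.

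(i) There are finite constants $u(m)=o(m^2/\log^2m)$ such that, for all $m\ge1$ and $m<k_1\le k_2$,
$$\operatorname E\Big|\sum_{i=1}^m\sum_{j=k_1}^{k_2}r(Y_i,Y_j)\Big|^2\le u(m)(k_2-k_1+1).$$

(ii) On every compact interval, $n^{-1/2}\sum_{i\le nt}h_2(Y_i)$ converges weakly to $\sigma W(t)$, where $\sigma>0$ and $W$ is a standard Wiener process.

(iii) $\sup_{k\ge n}k^{-1}\big|\sum_{i\le k}h_2(Y_i)\big|=O_P(n^{-1/2})$ as $n\to\infty$.

We denote the resulting classes of time series by $\mathcal K_D$ for the DOM kernel and $\mathcal K_W$ for the Wilcoxon kernel. Apart from ergodicity, these are the conditions of Theorem 1 in [11]. Adding ergodicity strengthens the lower bounds, and it is not used for the level of the procedures below.

**Definition 1.** A procedure has *level $\alpha$ on a class $\mathcal K$* if $\limsup_m P_\infty(\tau_m<\infty)\le\alpha$ for every $Y\in\mathcal K$.

Throughout we fix $0<\alpha<1/2$ and $p\in(2\alpha,1)$.

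**Definition 2.** The *delay up to time $k$* is

$$D_m(k)=\inf\Big\{\ell\in\mathbb N:\ \frac1k\sum_{k^*=0}^{k-1}P_{k^*}(\tau_m\le k^*+\ell)\ge p\Big\},\qquad\inf\emptyset=\infty.$$

This is the $p$-quantile of the delay when the change is placed uniformly among the first $k$ monitoring times. A lower bound for $D_m(k)$ therefore also applies to the worst case over $k^*<k$. In all lower bounds, the observations after the change are i.i.d. and independent of those before it.

### 2.2 Lower and upper bounds

**Definition 3.** An *envelope* is a sequence of functions

$$H_m(k)=\min_{1\le j\le J}g(n_{m,j},k),$$

where the $n_{m,j}\ge m$ are integers and $J$ does not depend on $m$.

Thus an envelope is the minimum of the critical curves for $J$ different lengths of the historic data set.

**Theorem 1.** *Let $\{\xi_i\}$ be i.i.d. with mean zero and finite positive variance. Let $0<d_m\le1$ with $\sqrt m\,d_m\to\infty$, and let the observations after the change be distributed as $\xi_1+d_m$.*

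*For every procedure of level $\alpha$ on $\mathcal K_D$ there are a centered, finitely dependent pre-change series $Y\in\mathcal K_D$, an envelope $H_m$ and $\varepsilon>0$ such that, for all large $m$,*

$$D_m(k)\ge\varepsilon\,\frac{H_m(k)}{d_m}\qquad\text{for all }k\ge m.\tag{2.2}$$

The proof uses the level only for centered series $\xi_i+U_i$ with $|U_i|\le1$ and $\sigma^2=\operatorname{Var}\xi_1$. Hence the bound remains true if the procedure knows the mean, $\sigma$ and $d_m$, and if the data are bounded.

For the converse we use a variant of Page's detector [7, 16] with reference value $c_m/\sqrt m$. With the DOM kernel, an envelope $H_m$, $\varepsilon>0$ and $c_m\to\infty$, let

$$\tau_m=\inf\Big\{k\ge1:\max_{0\le k'<k}\Big(|\Gamma(m,k)-\Gamma(m,k')|-\frac{c_m(k-k')}{\sqrt m}\Big)>\varepsilon H_m(k)\Big\}.\tag{2.3}$$

**Theorem 2.** *For every $Y\in\mathcal K_D$, the procedure (2.3) has the following properties.*

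*(a) $P_\infty(\tau_m<\infty)\to0$.*

*(b) Let $\operatorname EZ_{1,m}=\operatorname EY_1+d_m$ with $d_m=O(1)$ and $\sqrt m|d_m|/c_m\to\infty$. Suppose that $\sum_{i\le\ell_m}(Z_{i,m}-\operatorname EZ_{1,m})=O_P(\sqrt{\ell_m})$ whenever $\ell_m\to\infty$. Then*

$$\sup_{0\le k^*<\infty}P_{k^*}\Big(\tau_m>k^*+\Big\lceil\frac{2\varepsilon H_m(k^*)}{|d_m|}\Big\rceil\Big)\to0.$$

With $c_m$ growing slowly enough, part (b) covers the alternatives of Theorem 1 and the mean change model $Z_{i,m}=Y_i+d_m$. Since $H_m$ is nondecreasing, it gives $D_m(k)\le\lceil2\varepsilon H_m(k)/|d_m|\rceil$ for large $m$. So every bound of the form (2.2) is attained.

**Remark 1.** (a) The series $Y$ in Theorem 1 cannot in general be taken i.i.d., because of superefficiency. By the ergodic theorem, the hypothesis that $Y$ is i.i.d. standard normal can be tested on the historic data, with vanishing size and consistently against every other ergodic law. One may use the logarithmic procedure of [20] if it is accepted, and (2.3) otherwise.

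(b) This effect disappears under a mild uniformity requirement. Suppose that the level also holds along all arrays $Y^{(m)}\in\mathcal K_D$ for which (ii), with a fixed $\sigma$, and (iii) hold as $m,n\to\infty$ jointly. Then (2.2) holds with the i.i.d. series $Y=\xi$. The proof is in Section 5.2.

### 2.3 Consequences for linear and superlinear changes

**Corollary 3.** *In the setting of Theorem 1, let $d_m=d$ be fixed. For a function $\delta:[1,\infty)\to[0,\infty)$ the following are equivalent.*

*(a) Some procedure of level $\alpha$ on $\mathcal K_D$ satisfies $(\tau_m-k^*)^+=O_P(m^{\delta(\beta)})$ at $k^*=\lfloor\lambda m^\beta\rfloor$, for all $\beta\ge1$, all $\lambda>0$ and all centered, finitely dependent $Y\in\mathcal K_D$.*

*(b) There is a finite nonempty set $Q\subset[1,\infty)$ with $\delta(\beta)\ge\frac12\big(\beta+\operatorname{dist}(\beta,Q)\big)$ for all $\beta\ge1$.*

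For linear changes ($\beta=1$) the exponent $1/2$ of [11] is therefore optimal. For superlinear changes, the best exponent $\beta/2$ can be reached at any finitely many values of $\beta$, but never at infinitely many. For example, $Q=\{1,2\}$ lowers the exponent at $\beta=2$ from $3/2$ to $1$ without loss elsewhere. No procedure is best, since a point can always be added to $Q$.

Every envelope is eventually linear in $k$, so (2.2) forces linear growth of the delay. This persists if (ii) is strengthened to a Gaussian approximation in probability with an arbitrarily slowly growing error.

**Theorem 4.** *Let $\varphi$ be any positive sequence tending to infinity. Suppose that a procedure has level $\alpha$ on the class of those $Y\in\mathcal K_D$ that can be coupled with a standard Wiener process so that*

$$\max_{k\le n}\Big|\sum_{i\le k}Y_i-W(k)\Big|=o_P(\varphi(n)).$$

*Let the observations after the change be $N(d,1)$ with $0<d\le1$. Then there is a finitely dependent $Y$ in this class such that $\liminf_{k\to\infty}D_m(k)/k>0$ for every large $m$.*

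In particular, the subgaussian bound on partial sums in Assumption 2.6 of [2] cannot be replaced by the Hájek–Rényi inequality (iii), whichever detector is used.

### 2.4 Main proof ideas

This subsection is informal. Suppose that a procedure detects changes before time $k$ within $\ell$ steps. Add to the data a pulse that imitates the change for $\ell$ steps and then cancels itself. Repeat it with a period of about $m+k$ and a random phase. The result is stationary, and its first pulse causes a false alarm with probability at least about $p/2$.

Conditions (ii) and (iii) at scale $n$ notice these pulses only if $d_m\ell\gtrsim g(n,k)$. The scales $n$ with this property form an interval. If there are many pairs $(k,\ell)$ with disjoint intervals, we choose one of them at random. The false alarm probability is unchanged, but each scale is now affected only with small probability, so the assumptions still hold.

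A valid procedure therefore admits only boundedly many disjoint intervals. Boundedly many points then meet all the intervals, and these points define the envelope. Since the level is a statement about each fixed series, the construction has to be iterated along a sequence of values of $m$.

## 3 DOM versus Wilcoxon assumptions

For the DOM kernel, Assumption 1(i) is void. For the Wilcoxon kernel, it serves in [11] to make a remainder term negligible. However, it is a second moment bound at all time scales, and this changes the attainable delays.

**Theorem 5.** *Let $F$ be continuous, and let the post-change distribution $G\ne F$ have a bounded density with respect to $F$. For every procedure of level $\alpha$ on $\mathcal K_W$ there are a finitely dependent $Y\in\mathcal K_W$ with marginal distribution $F$ and a constant $C$ such that, for all large $m$,*

$$\sup_{k\ge m}\frac{k}{D_m(k)^2}\le C\qquad\text{and}\qquad\sum_{k\ge m}\frac1{D_m(k)^2}\le C.$$

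*It suffices that the level holds for those series in $\mathcal K_W$ that have marginal $F$ and satisfy (i) with $u(m)=O(m)$.*

The density condition holds for shifts of the Laplace and $t$ distributions, the cases in which [11] finds the Wilcoxon procedure preferable.

For the converse, let $L_m:\mathbb N_0\to[2,\infty)$ be nondecreasing with

$$s_m:=\sum_{k\ge0}L_m(k)^{-2}\to0.\tag{3.1}$$

Let $\ell(k)$ be the power of two in $(L_m(k)/4,\,L_m(k)/2]$. Define the block of time points

$$B(k)=\big(m+j\ell(k),\ m+(j+1)\ell(k)\big],\qquad j=\lceil k/\ell(k)\rceil.$$

Let $\mathcal B_m$ be the set of distinct blocks $B(k)$, $k\ge0$. Put $m'=\lfloor m/2\rfloor$, $B_0=(m',m]$ and $v_m=\sum_{B\in\mathcal B_m\cup\{B_0\}}|B|^{-1}$. With $\hat F_B$ the empirical distribution function of the observations in $B$, set

$$\Psi_B=\min_{c\in\mathbb R}\Big(\frac1{m'}\sum_{i=1}^{m'}\big(\hat F_B(X_i)-\hat F_{B_0}(X_i)-c\big)^2\Big)^{1/2}.$$

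This is a rank statistic of Watson's type [19]. The procedure stops as soon as a block $B\in\mathcal B_m$ with $\Psi_B>2v_m^{1/4}$ has been completed.

**Theorem 6.** *Under (3.1), this procedure satisfies $P_\infty(\tau_m<\infty)\to0$ for every $Y\in\mathcal K_W$. If the post-change series is ergodic, does not depend on $m$ and has a different marginal distribution than $Y$, then*

$$\sup_{0\le k^*<\infty}P_{k^*}\big(\tau_m>k^*+L_m(k^*)\big)\to0.\tag{3.2}$$

**Corollary 7.** *Let $F$ and $G$ be as in Theorem 5, and let $L:\mathbb N\to[2,\infty)$ be nondecreasing. The following are equivalent.*

*(a) Some procedure of level $\alpha$ on $\mathcal K_W$ satisfies (3.2) with $L_m(k)=L(m+k)$, for all $Y\in\mathcal K_W$ with marginal $F$ and i.i.d. post-change observations with distribution $G$.*

*(b) $\sum_nL(n)^{-2}<\infty$.*

With $n=m+k^*$, a delay of order $\sqrt n\log n$ is thus attainable, while $\sqrt{n\log n}$ is not. For $\beta>1$ this improves the rate $m^{\beta-1/2}$ of [11] to $m^{\beta/2}\log m$, simultaneously in $\beta$, and the exponent $\beta/2$ is optimal.

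## 4 Conclusions

The critical curves of classical CUSUM monitoring describe all that is possible for late mean changes under a functional central limit theorem and a Hájek–Rényi inequality. Finitely many of them can be combined, and no valid procedure does better on all finitely dependent series. A sublinear delay over an open-end horizon requires further assumptions. The moment bound on the Wilcoxon remainder is one such assumption, and it leads to a series test.

Some restrictions should be kept in mind. The results concern rates, not constants, and the lower bounds say nothing about early changes. The series that produce the false alarms are ergodic functions of i.i.d. sequences, but we do not claim that they are strongly mixing. Theorem 5 does not cover a Gaussian shift, whose density ratio is unbounded.

## 5 Proofs

### 5.1 Construction of stationary series with false alarms

Fix an integer $b\ge1$, distribution functions $F_a$ for $a\in[-1/b,1]$, and numbers $0<d_m\le1$. Let $\{\omega_t\}$ be i.i.d. uniform on $(0,1)$. For a random sequence $U$ put

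$$Y_t(U)=F_{U_t}^{-1}(\omega_t),\qquad A_t=U_1+\dots+U_t.$$

We write $D_m(k;U)$ for the delay when the pre-change series is $Y(U)$ and $Z_{t,m}=F_{d_m}^{-1}(\omega_t)$.

Let $\varphi$ be a nondecreasing sequence tending to infinity, with $0<\varphi(n)\le\sqrt n$ and $\varphi(n)/\sqrt n$ nonincreasing. Define

$$g_\varphi(n,t)=\begin{cases}\varphi(n),&0\le t\le n,\\ t/\sqrt n,&t>n.\end{cases}$$

For $\varphi(n)=\sqrt n$ this is (1.1). The function $g_\varphi$ is nondecreasing in $t$, and

$$g_\varphi(n,t)\ge\max\big(\varphi(n),\varphi(t)\big)\qquad\text{for }n,t\in\mathbb N.\tag{5.1}$$

Let $\mathcal U$ be the set of sequences $U$ with the following properties:

- $U$ is a shift-equivariant measurable function of an i.i.d. sequence independent of $\omega$.
- $U_0$ takes countably many values in $[-1/b,1]$, and $P(U_0=0)>0$.
- As $n\to\infty$,

$$\sup_{t\ge1}\frac{|A_t|}{g_\varphi(n,t)}\xrightarrow{P}0.\tag{5.2}$$

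Let $\mathcal U_0\subset\mathcal U$ consist of those $U$ for which the function has finite range and the $A_t$ are uniformly bounded. For $U\in\mathcal U_0$ the series $Y(U)$ is finitely dependent.

**Lemma 1.** *Let $U\in\mathcal U$. Then $\operatorname EU_0=0$, and $Y(U)$ is stationary and ergodic. Let $f$ satisfy $\int f\,dF_a=\Delta a$ for some $\Delta$ and all $a$, as well as $\sup_a\int f^2dF_a<\infty$ and $\int f^2dF_0>0$. Then Assumption 1(ii) and (iii) hold for $Y(U)$ with $f$ in place of $h_2$.*

*Proof.* By (5.2), the bounded variables $A_n/n$ tend to zero in probability, so $\operatorname EU_0=0$. The series $Y(U)$ is a shift-equivariant function of an i.i.d. sequence and hence ergodic.

Write $f(Y_t)=\Delta U_t+\zeta_t$. By (5.2),

$$\max_{t\le n}|A_t|=o_P(\sqrt n),\qquad\sup_{t\ge n}|A_t|/t=o_P(n^{-1/2}).$$

So it suffices to treat the $\zeta_t$. Given $U$, they are independent and centered. They thus form a stationary ergodic martingale difference sequence with $0<\operatorname E\zeta_0^2<\infty$. Every such sequence satisfies (ii) with $\sigma^2=\operatorname E\zeta_0^2$ [3, Theorem 23.1]. The inequality of Hájek and Rényi [8], applied conditionally on $U$, gives

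$$P\Big(\sup_{t\ge n}\frac1t\Big|\sum_{i\le t}\zeta_i\Big|>x\Big)\le\frac{\operatorname E\zeta_0^2}{x^2}\Big(\frac1n+\sum_{t>n}\frac1{t^2}\Big)\le\frac{2\operatorname E\zeta_0^2}{nx^2}.$$

This proves (iii). ∎

A *pulse* of height $d$ and length $\ell$ *starting after $s$* is the sequence equal to $d$ on $(s,s+\ell]$, to $-d/b$ on $(s+\ell,s+(b+1)\ell]$, and to zero elsewhere. Its running sum lies in $[0,d\ell]$ and vanishes outside its support. A pulse *meets* a set if its support does.

**Definition 4.** Let $0<\eta\le1$. An *$\eta$-design at $m$* is a finite list of integers $k_i\ge m$, integers $\ell_i\ge1$ and weights $\pi_i>0$ with sum one, such that

- **(D1)** $(b+1)\ell_i\le\eta k_i$ for all $i$;
- **(D2)** $\sum_i\pi_i\,1\{d_m\ell_i\ge\eta\,g_\varphi(n,\eta k_i)\}\le\eta$ for all $n\in\mathbb N$.

The design is *strong* if in addition

- **(D3)** $\sum_i\pi_i\,(\ell_i/k_i)\min(n,\ell_i)^2\le\eta n$ for all $n\in\mathbb N$.

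It is *detected under $U$* if $D_m(k_i;U)\le\ell_i$ for all $i$.

**Lemma 2.** *For every $\eta$-design at $m$ there is a random collection of pulses with disjoint supports, called a layer, which is a shift-equivariant finite-range function of an i.i.d. sequence. Each pulse has a type $i$, height $d_m$ and length $\ell_i$. Let $V_t$ be the running sum at time $t$ of the pulse covering $t$, and $V_t=0$ if there is none. Then:*

*(a) The probability that a pulse meets $[-\eta m,\eta m]$ is at most $4\eta$.*

*(b) $P\big(\sup_{t\ge0}V_t/g_\varphi(n,t)>\eta\big)\le5\eta$ for every $n$.*

*(c) For $0\le k^*<k_i$, let $E_{i,k^*}$ be the event that the first pulse meeting $[1,\infty)$ has type $i$ and starts after $s=m+k^*$. These events are disjoint, and $P(E_{i,k^*})\ge(1-\eta)\pi_i/(2k_i)$.*

*(d) If the design is strong, then $\operatorname E\min(n,V_0)^2\le(b+1)\eta n$ for every $n$.*

*Proof.* Put $q_i=m+k_i+(b+1)\ell_i$, so that $k_i<q_i\le(2+\eta)k_i$.

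*A periodic model.* Choose one type $i$ with probability $\pi_i$. Let a pulse of this type start after each point of a uniformly chosen residue class modulo $q_i$.

Given $i$, a pulse meets $[-\eta k_i,\eta k_i]$ with probability at most $(2\eta k_i+(b+1)\ell_i)/q_i\le3\eta$. This gives (a) with $3\eta$. If no pulse meets this interval, then

$$\frac{V_t}{g_\varphi(n,t)}\le\frac{d_m\ell_i}{g_\varphi(n,\eta k_i)}\qquad\text{for all }t\ge0.$$

Together with (D2), this gives (b) with $4\eta$.

If a pulse of type $i$ starts after $m+k^*$, the preceding one ends at $k^*-k_i<0$. Hence

$$P(E_{i,k^*})=\frac{\pi_i}{q_i}>\frac{(1-\eta)\pi_i}{2k_i}.\tag{5.3}$$

Moreover,

$$P(\text{a pulse of type }i\text{ covers }0)=\frac{\pi_i(b+1)\ell_i}{q_i}<\frac{\pi_i(b+1)\ell_i}{k_i}.\tag{5.4}$$

*Approximation with finite range.* Mark each integer independently with probability $1/N$, and give each mark an independent type with law $\pi$. Let $s$ be a mark of type $i$ and $s'$ the next mark. Among the pulses of type $i$ starting after $s,s+q_i,s+2q_i,\dots$, include those whose support lies in $(s,\min(s',s+N^2)]$. This rule is shift-equivariant, has finite range and produces disjoint supports.

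Fix an integer $T\ge\max_iq_i$ with $\eta\varphi(T)\ge\max_i\ell_i$. As $N\to\infty$, with probability tending to one there is no mark in $[-2T,2T]$ and the last mark before zero exceeds $-N^2/2$. The type of this mark has law $\pi$ and is independent of its position. Its distance from zero is geometric, and hence asymptotically uniform modulo each $q_i$. Therefore the law of the typed pulses meeting $[-T,T]$ converges in total variation to that in the periodic model.

Choose $N$ so large that this distance is at most $\eta$ and the finitely many strict inequalities (5.3) and (5.4) persist. This gives (a) and (c). It also gives (b), since $V_t/g_\varphi(n,t)\le\eta$ for all $t\ge T$ and all $n$ by (5.1). Finally, (d) follows from (5.4) and (D3). ∎

**Proposition 1.** *For every procedure, at least one of the following holds.*

*(A) There are $U\in\mathcal U_0$ and $J\in\mathbb N$ such that, for all large $m$, no $1/J$-design at $m$ is detected under $U$.*

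*(B) There is $U\in\mathcal U$ such that $\limsup_mP_\infty(\tau_m<\infty)>\alpha$ for the series $Y(U)$.*

*The same is true if (A) refers only to strong designs and (B) additionally requires $\operatorname EA_n^2=O(n)$.*

*Proof.* Suppose that (A) fails. Since $p>2\alpha$, there is an integer $M\ge8$ with

$$\tfrac12(1-1/M)(p-8/M)-4/M>\alpha.\tag{5.5}$$

Put $\eta_\nu=2^{-\nu}/M$, so that $\sum_{\nu\ge1}\eta_\nu=1/M$.

*Step 1: Construction.* We build independent layers $\nu=1,2,\dots$, which are also independent of $\omega$. Several layers are combined by deleting each pulse that meets a pulse of a later layer, whether or not the latter is deleted, and adding the remaining pulses. These have disjoint supports.

Let $U^{[\nu]}$ be the combination of the first $\nu$ layers, with $U^{[0]}=0$. It is a finite-range function of an i.i.d. sequence. Its partial sums are bounded, because only whole pulses are deleted. By Lemma 2(a), $P(U_0^{[\nu]}\ne0)\le4/M$. Thus $U^{[\nu]}\in\mathcal U_0$.

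Put $T_0=1$. Since (A) fails, given the first $\nu-1$ layers we can choose $m_\nu$ with $\eta_\nu m_\nu\ge2T_{\nu-1}$ and an $\eta_\nu$-design at $m_\nu$ that is detected under $U^{[\nu-1]}$. Let layer $\nu$ be given by Lemma 2, and put

$$T_\nu=\max_i\big(m_\nu+k_i+(b+1)\ell_i\big).$$

Both $m_\nu$ and $T_\nu$ increase to infinity. Let $U$ be the combination of all layers. Again $P(U_0\ne0)\le4/M$.

*Step 2: False alarms for $U^{[\nu]}$.* Fix a type $i$ of layer $\nu$ and $0\le k^*<k_i$. Let $C_{k^*}$ be the event that a pulse of an earlier layer covers $0$ or $m_\nu+k^*+1$. By stationarity and Lemma 2(a), $P(C_{k^*})\le8/M$.

On $E_{i,k^*}\setminus C_{k^*}$, every earlier pulse that meets $[1,m_\nu+k^*]$ lies inside this interval, and no pulse of layer $\nu$ meets it. Hence $U^{[\nu]}=U^{[\nu-1]}$ on this interval, and $U^{[\nu]}=d_{m_\nu}$ at the next $\ell_i$ time points. Up to time $m_\nu+k^*+\ell_i$, the series $Y(U^{[\nu]})$ therefore coincides with the data that have pre-change series $Y(U^{[\nu-1]})$ and a change at $k^*$.

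These data and $C_{k^*}$ are jointly independent of layer $\nu$. Write $P_{k^*}$ for the law of these data. By Lemma 2(c), the probability that $\tau_{m_\nu}$ stops within the first $T_\nu$ terms of $Y(U^{[\nu]})$ is at least

$$\frac{1-\eta_\nu}2\sum_i\frac{\pi_i}{k_i}\sum_{k^*=0}^{k_i-1}\Big(P_{k^*}(\tau_{m_\nu}\le k^*+\ell_i)-\frac8M\Big)\ge\frac{1-\eta_\nu}2\Big(p-\frac8M\Big).$$

The last inequality holds because the design is detected under $U^{[\nu-1]}$.

*Step 3: False alarms for $U$.* The supports in the first $\nu$ layers have at most $T_\nu$ points. So $U=U^{[\nu]}$ on $[1,T_\nu]$ unless a pulse of a later layer meets $[-2T_\nu,2T_\nu]$. By the choice of $m_{\nu+1},m_{\nu+2},\dots$ and Lemma 2(a), this has probability at most $4/M$. For $Y(U)$ and every $\nu$, the probability $P_\infty(\tau_{m_\nu}<\infty)$ is thus at least the left side of (5.5).

*Step 4: Partial sums.* Let $V_t$ be the running sum of the undeleted pulse covering $t$, or zero if there is none. Let $V_t^{(\nu)}$ be the variable of Lemma 2 for layer $\nu$. Then $A_t=V_t-V_0$ and $0\le V_t\le\sup_\nu V_t^{(\nu)}$. Since $g_\varphi$ is nondecreasing in $t$,

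$$\sup_{t\ge1}\frac{|A_t|}{g_\varphi(n,t)}\le\sup_\nu\ \sup_{t\ge0}\frac{V_t^{(\nu)}}{g_\varphi(n,t)}.$$

Let $x>0$ and take $R$ with $\eta_R\le x$. The layers $\nu<R$ contribute at most $T_R/\varphi(n)$, which tends to zero. By Lemma 2(b), the contribution of the other layers exceeds $x$ with probability at most $5\sum_{\nu\ge R}\eta_\nu$, for every $n$. Letting $n\to\infty$ and then $R\to\infty$ proves (5.2). Hence $U\in\mathcal U$, and (B) holds.

If (A) fails for strong designs, all designs above can be chosen strong. Since $|A_n|\le\min(n,\max(V_0,V_n))$, Lemma 2(d) then gives

$$\operatorname EA_n^2\le2\sum_\nu\operatorname E\min(n,V_0^{(\nu)})^2\le2(b+1)n.\qquad∎$$

### 5.2 Proofs of Section 2

The next lemma uses the classical greedy argument for piercing intervals, usually attributed to Gallai.

**Lemma 3.** *Let $b=1$ and $\sqrt m\,d_m\to\infty$, and let $U$ and $J$ be as in (A). Then there are integers $n_{m,1},\dots,n_{m,J}\ge m$ such that, for all large $m$ and all $k\ge m$,*

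$$d_mD_m(k;U)\ge J^{-3/2}\min_{j\le J}g_\varphi(n_{m,j},k).$$

*Proof.* Put $\eta=1/J$ and $D(k)=D_m(k;U)$. Take $m$ so large that (A) applies and $\eta\sqrt m\,d_m\ge2$. Let $K=\{k\ge m:2D(k)\le\eta k\}$. For $k\ge m$ outside $K$ we have

$$d_mD(k)\ge k/\sqrt m\ge g_\varphi(m,k),$$

so these $k$ are covered by the choice $n_{m,J}=m$.

For $k\in K$ let

$$I_k=\{n\in\mathbb N:\ \eta\,g_\varphi(n,\eta k)\le d_mD(k)\}.$$

The sequence $n\mapsto g_\varphi(n,t)$ decreases for $n<t$ and is nondecreasing and unbounded for $n\ge t$. So $I_k$ is a finite, possibly empty, interval of integers.

Suppose there were $k_1,\dots,k_J\in K$ such that no $n$ lies in $I_{k_i}$ for two indices $i$. With $\ell_i=D(k_i)$ and $\pi_i=1/J$ they would form a detected $\eta$-design, contrary to (A). In particular, no $I_k$ is empty, since it could then be repeated $J$ times.

Now repeatedly select, among the intervals that contain no recorded point, one with the smallest right endpoint, and record that endpoint. The selected intervals are pairwise disjoint. The process therefore ends with at most $J-1$ points $x_j$, and every $I_k$ contains one of them.

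If $x_j\in I_k$, then

$$g_\varphi(Jx_j,k)\le\sqrt J\,g_\varphi(x_j,\eta k)\le J^{3/2}d_mD(k).$$

The first step is an equality if $k>Jx_j$, and follows from $\varphi(Jx_j)\le\sqrt J\varphi(x_j)$ otherwise. Put $n_{m,j}=\max(m,Jx_j)$. For $k\ge m$ we have $g_\varphi(n_{m,j},k)\le g_\varphi(Jx_j,k)$. Setting all unused $n_{m,j}$ equal to $m$ completes the proof. ∎

*Proof of Theorem 1.* Take $b=1$ and $\varphi(n)=\sqrt n$, and let $F_a$ be the law of $\xi_1+a$. Then $Y(U)=\xi+U$ with $\xi_t=F_0^{-1}(\omega_t)$. By Lemma 1 with $f(x)=-x$, this is a centered member of $\mathcal K_D$ for every $U\in\mathcal U$. The level condition excludes (B). So (A) holds, and Lemma 3 gives (2.2). ∎

*Proof of Remark 1(b).* Use the same setting. If (A) holds with $U=0$, Lemma 3 applies. Otherwise there are $m_\nu\uparrow\infty$ and $1/\nu$-designs at $m_\nu$ that are detected under $U=0$. Let $Y^{(m_\nu)}$ be $\xi$ plus the single layer belonging to the $\nu$-th design, and let $Y^{(m)}=\xi$ for all other $m$.

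By Lemma 2(b), which is uniform in $n$, this array satisfies (ii) and (iii) as $m,n\to\infty$. By Lemma 2(c), as in Step 2 above, its false alarm probability at $m_\nu$ is at least $(1-1/\nu)p/2$. This contradicts $p>2\alpha$. ∎

*Proof of Theorem 2.* (a) Let $S_k=\sum_{j=m+1}^{m+k}(Y_j-\operatorname EY_1)$, and let $\bar Y_m$ be the historic mean. Without a change,

$$\Gamma(m,k)-\Gamma(m,k')=(k-k')(\bar Y_m-\operatorname EY_1)-(S_k-S_{k'}).$$

By (ii), $|\bar Y_m-\operatorname EY_1|\le c_m/(2\sqrt m)$ with probability tending to one. As $J$ is fixed and $n_{m,j}\ge m$, it suffices to show for each sequence $n=n_{m,j}$ that, with probability tending to one,

$$|S_k-S_{k'}|\le\varepsilon g(n,k)+\frac{c_m(k-k')}{2\sqrt n}\qquad\text{for all }0\le k'<k.\tag{5.6}$$

By stationarity, (iii) and (ii), we can choose first $T$, then $\kappa\in(0,1)$, and then $C$, such that the following statements hold for large $m$ with probability as close to one as we like:

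1. $|S_k|\le\varepsilon k/(2\sqrt n)$ for all $k\ge Tn$.
2. $|S_k-S_{k'}|\le\varepsilon\sqrt n$ whenever $k'<k\le(T+1)n$ and $k-k'\le\kappa n$.
3. $|S_k|\le Cg(n,k)$ for all $k$.

Statement 1 gives (5.6) if $k'\ge Tn$. Statement 2 gives it if $k'<Tn$ and $k-k'\le\kappa n$. In the remaining case, statement 3 yields

$$|S_k-S_{k'}|\le2C\,\frac{n+k}{\sqrt n}\le2C\Big(\frac{T+1}\kappa+1\Big)\frac{k-k'}{\sqrt n}.$$

Since $c_m\to\infty$, this proves (5.6).

(b) Take any sequence $k^*=k_m^*$ and put $\ell=\lceil2\varepsilon H_m(k^*)/|d_m|\rceil$. Since $H_m\ge\sqrt m$, both $\ell$ and $\ell d_m^2$ tend to infinity. Hence

$$|\Gamma(m,k^*+\ell)-\Gamma(m,k^*)|=\ell|d_m|+O_P\big(\ell/\sqrt m+\sqrt\ell\big)=\ell|d_m|\,(1+o_P(1)).$$

On the other hand, $H_m(k^*+\ell)\le H_m(k^*)+\ell/\sqrt m$, so that

$$\varepsilon H_m(k^*+\ell)+\frac{c_m\ell}{\sqrt m}\le\ell|d_m|\,\big(\tfrac12+o(1)\big).$$

Thus $\tau_m\le k^*+\ell$ with probability tending to one. As the sequence $k_m^*$ was arbitrary, the convergence is uniform. ∎

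*Proof of Corollary 3.* For $\beta'\ge1$, the value $g(\lceil m^{\beta'}\rceil,\lfloor\lambda m^\beta\rfloor)$ is of order $m^{(\beta+|\beta-\beta'|)/2}$. Hence (b) implies (a), by Theorem 2 with the scales $\lceil m^{\beta'}\rceil$, $\beta'\in Q$, and $c_m=\log m$.

Now assume (a), and take $Y$ and $H_m$ from Theorem 1. Pass to a subsequence along which $\log n_{m,j}/\log m\to\beta_j\in[1,\infty]$ for every $j$. Fix $\beta\ge1$ and $\delta'>\delta(\beta)$. By dominated convergence,

$$\int_0^1P_{\lfloor\lambda m^\beta\rfloor}\big(\tau_m>\lfloor\lambda m^\beta\rfloor+m^{\delta'}\big)\,d\lambda\to0.$$

With $k=\lfloor m^\beta\rfloor$, each $k^*<k$ has weight $m^{-\beta}\ge1/(2k)$ in this integral. Hence $D_m(k)\le m^{\delta'}$ for large $m$. Taking logarithms in (2.2) gives

$$\delta'\ge\min_j\tfrac12\big(\beta+|\beta-\beta_j|\big).$$

So some $\beta_j$ is finite, and (b) holds with $Q$ the set of finite $\beta_j$. ∎

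*Proof of Theorem 4.* Replace $\varphi(n)$ by

$$\min\Big\{\sqrt n,\ \inf_{j\ge1}\varphi(j)\max\big(1,\sqrt{n/j}\big)\Big\}.$$

This sequence is at most $\varphi(n)$ and has the properties required in Section 5.1. Take $b=1$ and $F_a=N(a,1)$, and realize the noise as $\xi_i=W(i)-W(i-1)$. For $U\in\mathcal U$ we then have $\sum_{i\le k}Y_i(U)-W(k)=A_k$. By (5.2) and Lemma 1, $Y(U)$ belongs to the class of the theorem, so (B) is excluded. For every large $m$, Lemma 3 gives

$$D_m(k)\ge J^{-3/2}\,\frac{k}{\max_j\sqrt{n_{m,j}}}\qquad\text{for all }k>\max_jn_{m,j}.\qquad∎$$

### 5.3 Proofs of Section 3

Choose $b\in\mathbb N$ with $dG/dF\le b+1$. Then $F_a=F+a(G-F)$ is a continuous distribution function for every $a\in[-1/b,1]$. We apply Section 5.1 with this family, $d_m=1$ and $\varphi(n)=\sqrt n$.

**Lemma 4.** *If $U\in\mathcal U$ and $\operatorname EA_n^2=O(n)$, then $Y(U)$ has marginal distribution $F$ and belongs to $\mathcal K_W$ with $u(m)=O(m)$.*

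*Proof.* The marginal distribution is $F+(\operatorname EU_0)(G-F)=F$. Lemma 1 with $f=F-1/2$ gives ergodicity, (ii) and (iii).

For (i), put $\rho(s)=\int r(s,t)\,dG(t)$. The kernel $r$ in (2.1) is bounded, is antisymmetric off the diagonal, and integrates to zero against $F$ in either argument. Hence $\int\rho\,dF=\int\rho\,dG=0$, and

$$\int r(s,t)\,dF_a(t)=a\rho(s),\qquad\int r(s,t)\,dF_a(s)=-a\rho(t),\qquad\int\rho\,dF_a=0.$$

For $i\le m<j$ define

$$\tilde r_{ij}=r(Y_i,Y_j)-U_j\rho(Y_i)+U_i\rho(Y_j).$$

Given $U$, the $Y_t$ are independent. By the above identities, $\tilde r_{ij}$ has mean zero both given $(U,Y_i)$ and given $(U,Y_j)$. The $\tilde r_{ij}$ are therefore bounded and pairwise orthogonal.

For an interval $B\subset(m,\infty)$ we have

$$\sum_{i\le m}\sum_{j\in B}r(Y_i,Y_j)=\sum_{i\le m}\sum_{j\in B}\tilde r_{ij}+\Big(\sum_{j\in B}U_j\Big)\sum_{i\le m}\rho(Y_i)-A_m\sum_{j\in B}\rho(Y_j).$$

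Given $U$, the $\rho(Y_t)$ are independent, centered and bounded. The second moments of the three terms are thus at most constant multiples of $m|B|$, $m\operatorname EA_{|B|}^2$ and $|B|\operatorname EA_m^2$. Each of these is $O(m|B|)$. ∎

*Proof of Theorem 5.* By Lemma 4, the level condition excludes (B) in the second version of Proposition 1. So there are $U\in\mathcal U_0$ and $\eta=1/J$ such that, for large $m$, no strong $\eta$-design at $m$ is detected under $U$. Take $Y=Y(U)$, to which Lemma 4 also applies.

Consider finitely many distinct powers of two $\ell_i\ge1$ and integers $k_i\ge m$ with $D_m(k_i)\le\ell_i$. We claim that

$$\sum_i\frac{k_i}{\ell_i^2}\le C_0:=\frac{2(b+1)}\eta+\frac4{\eta^4}.\tag{5.7}$$

The indices that violate (D1) contribute at most $\sum_i(b+1)/(\eta\ell_i)\le2(b+1)/\eta$. Discard them, and let $\Sigma$ be the sum over the remaining indices. Suppose that $\Sigma>4\eta^{-4}$, and put $\pi_i=k_i/(\Sigma\ell_i^2)$.

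If $\ell_i\ge\eta\,g(n,\eta k_i)$, then $\ell_i\ge\eta\sqrt n$ and $k_i/\ell_i^2\le\sqrt n/(\eta^2\ell_i)$. Summing the geometric series, the total weight of these indices is at most $2/(\Sigma\eta^3)\le\eta$. This is (D2). Furthermore,

$$\sum_i\pi_i\frac{\ell_i}{k_i}\min(n,\ell_i)^2=\frac1\Sigma\sum_i\min\Big(\frac{n^2}{\ell_i},\ell_i\Big)\le\frac{4n}\Sigma\le\eta n,$$

which is (D3). We have found a detected strong design. This contradiction proves (5.7).

For each power of two $\ell$, let $K_\ell=\sup\{k\ge m:D_m(k)\le\ell\}$, with $\sup\emptyset=0$. By (5.7), $\sum_\ell K_\ell/\ell^2\le C_0$. If $\ell/2<D_m(k)\le\ell$, then $k\le K_\ell$ and $D_m(k)^{-2}\le4/\ell^2$. Both assertions follow with $C=4C_0$. ∎

*Proof of Theorem 6.* The set $\{k:\ell(k)=\ell\}$ is an interval. If it has $N_\ell>0$ elements, it gives rise to at most $N_\ell/\ell+2$ blocks. Since $\ell(k)>L_m(k)/4$,

$$\sum_{B\in\mathcal B_m}\frac1{|B|}\le\sum_\ell\frac{N_\ell}{\ell^2}+\frac4{\ell(0)}\le16\big(s_m+\sqrt{s_m}\big).$$

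Hence $v_m\to0$.

*Level.* Suppose that no change occurs. By (2.1), the function $s\mapsto|B|^{-1}\sum_{j\in B}r(s,Y_j)$ differs from $F(s)-\hat F_B(s)$ by a term that does not depend on $s$. Therefore $\Psi_B\le R_B+R_{B_0}$, where

$$R_B=\bigg(\frac1{m'}\sum_{i\le m'}\Big(\frac1{|B|}\sum_{j\in B}r(Y_i,Y_j)\Big)^2\bigg)^{1/2}.$$

Every block lies to the right of $m'$. By stationarity and Assumption 1(i) with $m=1$, it follows that $\operatorname ER_B^2\le u(1)/|B|$. Markov's inequality gives

$$P_\infty(\tau_m<\infty)\le\sum_{B\in\mathcal B_m\cup\{B_0\}}P\big(R_B>v_m^{1/4}\big)\le u(1)\sqrt{v_m}\to0.$$

*Delay.* Now let $G\ne F$ be the post-change marginal distribution, without any density condition. The block $B=B(k^*)$ contains only post-change observations. It is completed by monitoring time $k^*+L_m(k^*)$, and its length is at least $L_m(0)/4\to\infty$.

By the Glivenko–Cantelli theorem for stationary ergodic sequences, $\|\hat F_B-G\|_\infty$ and $\|\hat F_{B_0}-F\|_\infty$ tend to zero in probability. By stationarity this is uniform in $k^*$. The ergodic theorem then gives, uniformly in $k^*$,

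$$\Psi_B^2\xrightarrow{P}\operatorname{Var}\big((G-F)(Y_1)\big).$$

It remains to show that this variance is positive. Otherwise $G-F$ equals a constant $c$ on a set of $F$-measure one. As $F$ is continuous, its values on this set are dense in $(0,1)$. Values near zero force $c\ge0$, and values near one force $c\le0$. So $G=F$ on this set, and by monotonicity everywhere. This contradicts $G\ne F$. Since the threshold $2v_m^{1/4}$ tends to zero, (3.2) follows. ∎

*Proof of Corollary 7.* If (b) holds, then $L_m(k)=L(m+k)$ satisfies (3.1), and Theorem 6 gives (a). If (a) holds, then for the series $Y$ of Theorem 5 and large $m$ we have $D_m(k)\le L(m+k)$ for all $k$. Hence $\sum_{k\ge m}L(m+k)^{-2}\le C$, which is (b). ∎
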